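# SECOND EPI-DERIVATIVES OF INTEGRAL FUNCTIONALS WITH NONLINEAR DYNAMICS AND ENDPOINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We compute the strong second epi-derivative of a nonconvex integral functional of an $L^2$ control, coupled to a smooth control system and to a convex function of smooth endpoint data. We assume that the process is normal in Pontryagin's sense and that the state derivatives of the data grow at most quadratically in the control. The nonsmooth terms must be *tilt regular*, as all fully amenable functions are. The functional is then twice epi-differentiable if and only if some multiplier satisfies the minimum principle up to a quadratic error, and the epi-derivative is the supremum of the second variations over exactly these multipliers. For a time-independent integrand at a constant control, tilt regularity cannot be weakened. We deduce second-order necessary conditions for normal control problems constrained at both endpoints.

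2020 *Mathematics Subject Classification.* Primary 49J52; Secondary 49J53, 49K15.

## 1. INTRODUCTION

Rockafellar [19] proved that fully amenable functions on $\mathbb R^m$ are twice epi-differentiable. Loewen and Zheng [13, Theorem 5] carried this result to the functional $\mathcal I(u)=\int_0^Tf(t,u(t))\,dt$ on $L^2$, obtaining

$$\mathcal I''_{\bar u,w}(v)=\int_0^T f''_{t,\bar u(t),w(t)}(v(t))\,dt. \tag{1}$$

Their integrands are fully amenable, have convex domains, and satisfy a lower quadratic growth condition. Levy [12] independently proved (1) for twice epi-differentiable integrands under a uniform lower bound. Loewen and Zheng applied (1) to linear systems with a free right endpoint, and suggested extending the approach to problems in which both ends are constrained.

Such constraints tie together the values of the control at different times, so the derivative can no longer be computed one time at a time. We study the functional

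$$\mathcal J(x,u)=\ell(e)+\theta(K(e))+\int_0^T\big[L(t,x,u)+f(t,u)\big]\,dt,\qquad e=(x(0),x(T)), \tag{2}$$

set equal to $+\infty$ unless $\dot x=\varphi(t,x,u)$ almost everywhere. The data $\ell,K,L,\varphi$ are smooth and $\theta$ is convex. Both $f$ and $\theta$ may take the value $+\infty$, and neither $f(t,\cdot)$ nor its domain has to be convex. State and mixed constraints are not covered.

Our main result, Theorem 3, gives a necessary and sufficient condition for twice epi-differentiability of $\mathcal J$, together with an exact formula. It contains [13, Theorem 5] as the case with no state and no endpoint term. Besides bounds on derivatives of the smooth data, it has two hypotheses. One is Pontryagin normality, which can hold even when the linearized constraints are completely degenerate. The other is tilt regularity, a pointwise property of $f$ and $\theta$. The formula differs from the finite-dimensional chain rule: its supremum runs only over multipliers that satisfy a quadratically relaxed minimum principle, and it need not be attained.

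Section 2 introduces tilt regularity. Section 3 proves the theorem and compares it with earlier work. Section 4 examines how far the hypotheses are necessary, and Section 5 derives optimality conditions.

## 2. BACKGROUND MATERIAL

Gradients and multipliers are row vectors, $\Psi_C$ is the indicator function of a set $C$, and $\|\cdot\|$ is the $L^2$ norm unless another space is indicated. Integrals without limits are taken over $[0,T]$, and $\infty-\infty=+\infty$.

Let $g$ be an extended-real-valued function on a normed space, finite at $\bar u$, and let $\xi$ be a continuous linear functional. Put

$$g_{\bar u,\xi,h}(v)=\frac{g(\bar u+hv)-g(\bar u)-h\xi v}{h^2/2},\qquad g''_{\bar u,\xi}(v)=\liminf_{h\downarrow0,\ v'\to v}g_{\bar u,\xi,h}(v').$$

The function $g''_{\bar u,\xi}$ is positively homogeneous of degree two. We call $g$ *twice epi-differentiable* at $\bar u$ relative to $\xi$ if $g''_{\bar u,\xi}(0)>-\infty$ and, for every $v$ and every $h_i\downarrow0$, there is a *recovery sequence* $v_i\to v$ with $\limsup g_{\bar u,\xi,h_i}(v_i)\le g''_{\bar u,\xi}(v)$. All limits are in norm, and first-order epi-differentiability is not presupposed.

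The functional $\xi$ is a *proximal subgradient* if, for some $r\ge0$,
$$g(\bar u+\chi)\ge g(\bar u)+\xi\chi-\tfrac r2\|\chi\|^2\quad\text{for all small }\chi .$$
In that case $g''_{\bar u,\xi}(0)=0$. Otherwise $g''_{\bar u,\xi}(0)=-\infty$. Indeed, choose $\chi_j$ of norm at most $1/j$ violating the inequality for $r=j^2$, and put $h_j=j^{1/2}\|\chi_j\|$. Then $\chi_j/h_j\to0$, and the corresponding quotient is less than $-j$.

**Definition.** Let $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar u$. We call $g$ *tilt regular* at $\bar u$ if, for every proximal subgradient $\xi$, it is twice epi-differentiable relative to $\xi$ and

$$\limsup_{i\to\infty}\ \inf_{|v'|\le1/h_i}\Big\{g_{\bar u,\xi,h_i}(v')-\frac2{h_i}(\xi_i-\xi)(v'-v)+r|v'-v|^2\Big\}\le g''_{\bar u,\xi}(v) \tag{3}$$

for all $v\in\mathbb R^m$, $r>0$, $h_i\downarrow0$ and $\xi_i\to\xi$.

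When $\xi_i=\xi$, inequality (3) follows from twice epi-differentiability. It is then the upper half of the Moreau–Yosida criterion of Attouch [1] used in [13]. Tilt regularity asks that this inequality survive a vanishing change of slope.

**Proposition 1.** *A lower semicontinuous function $g$, finite at $\bar u$, is tilt regular there in each of the following cases.*

(a) *For every proximal subgradient $\xi$, every $v\in\operatorname{dom}g''_{\bar u,\xi}$ and every $h_i\downarrow0$, there is a recovery sequence with $v_i=v+O(h_i)$.*

(b) *For every proximal subgradient $\xi$, the function $g$ is parabolically regular for $\xi$ and parabolically epi-differentiable for each $v\in\operatorname{dom}g''_{\bar u,\xi}$, in the sense of [20, Chapter 13]. This holds if $g$ is fully amenable at $\bar u$.*

(c) *$m=1$, and $g$ is twice epi-differentiable relative to every proximal subgradient.*

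*Proof.* In case (a), take $v'=v_i$ in (3). The last two terms in braces tend to zero.

In case (b), [15, Proposition 3.6] provides $z$ such that $g''_{\bar u,\xi}(v)+\xi z$ is the parabolic subderivative of $g$ for $v$ with respect to $z$. Parabolic epi-differentiability provides $z_i\to z$ along which the parabolic quotients converge to this value. Then $v_i=v+h_iz_i/2$ is a recovery sequence, so (a) applies. Fully amenable functions have both parabolic properties by [20, Theorem 13.67].

In case (c), take $v'=0$ if $v=0$. If $v\neq0$, recovery sequences for $(1+\sigma)v$ and $(1-\sigma)v$ eventually lie on opposite sides of $v$. For each large $i$, one of them makes the middle term in (3) nonpositive. Now let $\sigma\downarrow0$. $\square$

The class is larger than (a) suggests. The indicator of $\{u\in\mathbb R^2:|u_2|=|u_1|^{3/2}\}$ has $\xi=0$ as its only proximal subgradient at the origin, and it fails (a). It nevertheless satisfies (3): for $v=(v_1,0)$, take $v'=(v_1,\pm h_i^{1/2}|v_1|^{3/2})$ with the favorable sign.

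We also need two standard facts. The first follows from Lyapunov's convexity theorem by repeated bisection; see [8]. The second is the interchange rule [18, Theorem 3A], in the form provided by the measurable projection and selection theorems [4, Chapter III].

**Theorem 2.** (a) *Given $\psi\in L^1([0,T];\mathbb R^k)$, there is an increasing family of measurable sets $S_\sigma$, $0\le\sigma\le1$, from $S_0=\emptyset$ to $S_1=[0,T]$, such that $S_\sigma$ has measure $\sigma T$ and $\int_{S_\sigma}\psi=\sigma\int\psi$.*

(b) *If $\psi:[0,T]\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is $\mathcal L\times\mathcal B$ measurable and $\psi(\cdot,0)$ is integrable, then*
$$\inf_{u\in L^2}\int\psi(t,u(t))\,dt=\int\inf_{u\in\mathbb R^m}\psi(t,u)\,dt .$$

## 3. EPI-DERIVATIVES OF BOLZA FUNCTIONALS

We consider (2) on the space $X=W^{1,1}([0,T];\mathbb R^n)\times L^2([0,T];\mathbb R^m)$, with squared norm $\|x\|_{W^{1,1}}^2+\|u\|^2$. The map $K$ takes values in $\mathbb R^d$, and $n=0$ and $d=0$ are allowed. Fix a process $(\bar x,\bar u)$ at which $\mathcal J$ is finite, and let $\bar e$ be its pair of endpoints. Write $\Phi=(L,\varphi)$ and $U(t)=\operatorname{dom}f(t,\cdot)$. A lone argument $t$ indicates evaluation along $(\bar x,\bar u)$. We put $A=\varphi_x(t)$ and $B=\varphi_u(t)$, and make the following assumptions.

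(H1) The functions $f$ and $\theta$ take values in $\mathbb R\cup\{+\infty\}$. The integrand $f$ is $\mathcal L\times\mathcal B$ measurable and lower semicontinuous in $u$, and $\theta$ is convex and lower semicontinuous. The maps $\ell$ and $K$ are $C^2$, and $\Phi$ is measurable in $t$ and $C^2$ in $(x,u)$.

(H2) There are $\delta,c>0$ and $\kappa\in L^2$ with $\kappa\ge1$ such that, for almost all $t$, all $u\in U(t)$ and all $|x-\bar x(t)|\le\delta$,
$$\begin{gathered}|\Phi_x(t)|\le\kappa(t)^2,\qquad|\Phi_u(t)|+|\Phi_{xu}(t)|\le\kappa(t),\\ |\Phi_x(t,\bar x(t),u)-\Phi_x(t)|\le\kappa(t)|u-\bar u(t)|+c|u-\bar u(t)|^2,\\ |\Phi_{xx}(t,x,u)|\le\kappa(t)^2+c|u-\bar u(t)|^2.\end{gathered}$$

No bound is placed on $\Phi_{uu}$, or on the growth of $f(t,\cdot)$ or $\Phi(t,\bar x(t),\cdot)$.

It is enough to differentiate relative to the zero functional. Every $w\in X^*$ has the form $w_0x(0)+\int(w_1\dot x+w_2u)$ with $w_1\in L^\infty$ and $w_2\in L^2$. Thus $\mathcal J-w$ is again of type (2), with $\ell-w_0x(0)$ and $L-w_1\varphi-w_2u$ in place of $\ell$ and $L$. All our hypotheses survive this change.

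Let $H(t,x,p,u)=L(t,x,u)+p\,\varphi(t,x,u)$. For $r\ge0$, let $\Lambda_r$ be the set of $\lambda\in\partial\theta(K(\bar e))$ for which there is an arc $p$ satisfying

$$-\dot p=pA+L_x(t),\qquad(-p(0),p(T))=(\ell+\lambda K)'(\bar e), \tag{4}$$

and, for almost all $t$ and all $u\in\mathbb R^m$,

$$H(t,\bar x(t),p(t),u)+f(t,u)\ge H(t)+f(t,\bar u(t))-\tfrac r2|u-\bar u(t)|^2. \tag{5}$$

Thus $\Lambda_0$ is the set of Pontryagin multipliers. The elements of $\Lambda=\bigcup_r\Lambda_r$ will be called *proximal multipliers*.

An *abnormal multiplier* is a nonzero $\lambda\in N_{\operatorname{dom}\theta}(K(\bar e))$ for which there is an arc $q$ with
$$-\dot q=qA,\qquad(-q(0),q(T))=\lambda K'(\bar e),$$
such that $\bar u(t)$ minimizes $q(t)\varphi(t,\bar x(t),\cdot)$ over $U(t)$ for almost all $t$. The process is *normal* if it has no abnormal multiplier.

Let $(y,v)\in X$ solve the linearized system

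$$\dot y=Ay+Bv, \tag{6}$$

and put $\eta=(y(0),y(T))$. For $\lambda\in\Lambda$, define the second variation

$$\begin{aligned}Q_\lambda(y,v)={}&\theta''_{K(\bar e),\lambda}(K'(\bar e)\eta)+(\ell+\lambda K)''(\bar e)(\eta,\eta)\\&+\int\big[H_{xx}(t)(y,y)+2H_{xu}(t)(y,v)+\Gamma_\lambda(t)\big]dt,\end{aligned} \tag{7}$$

where
$$\Gamma_\lambda(t)=H_{uu}(t)(v(t),v(t))+f''_{t,\bar u(t),-H_u(t)}(v(t)).$$
By (5), $-H_u(t)$ is a proximal subgradient of $f(t,\cdot)$ at $\bar u(t)$, and $\Gamma_\lambda\ge-r|v|^2$. If $f(t,\cdot)$ is twice epi-differentiable, its second epi-derivative can be computed along $h=1/i$, so $\Gamma_\lambda$ is measurable. Hence $Q_\lambda$ is well defined, with values in $\mathbb R\cup\{+\infty\}$.

**Theorem 3.** *Assume* (H1) *and* (H2). *Suppose that $(\bar x,\bar u)$ is normal, that $\theta$ is tilt regular at $K(\bar e)$, and that $f(t,\cdot)$ is tilt regular at $\bar u(t)$ for almost all $t$. Then the following are equivalent:*

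(i) *$\mathcal J$ is twice epi-differentiable at $(\bar x,\bar u)$ relative to $0$;*

(ii) *$0$ is a proximal subgradient of $\mathcal J$ at $(\bar x,\bar u)$;*

(iii) *$\Lambda\ne\emptyset$.*

*When they hold,*

$$\mathcal J''_{(\bar x,\bar u),0}(y,v)=\begin{cases}\displaystyle\sup_{\lambda\in\Lambda}Q_\lambda(y,v)&\text{if }(y,v)\text{ satisfies (6)},\\+\infty&\text{otherwise.}\end{cases} \tag{8}$$

*If $d=0$, tilt regularity of $f(t,\cdot)$ may be replaced by twice epi-differentiability relative to each proximal subgradient.*

The proof uses three lemmas. The first replaces $\mathcal J$, up to second order, by a model without dynamics. The second repairs small violations of the endpoint constraint. The third evaluates a penalized form of the model by duality.

Translate the variables, and subtract from the data their values along the reference process. We may then assume that $\bar x=0$, $\bar u=0$, and that $\Phi(t,\cdot)$, $f(t,\cdot)$, $\ell$, $K$ and $\theta$ vanish at the origin. Define a row-valued arc $P_0$ and a matrix-valued arc $P$ by
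$$-\dot P_0=P_0A+L_x(t),\quad P_0(T)=\ell_{x_T}(0);\qquad-\dot P=PA,\quad P(T)=K_{x_T}(0).$$
Here $x_0,x_T$ denote the two arguments of $\ell$ and $K$. Put
$$\begin{aligned}M_0&=\ell_{x_0}(0)+P_0(0),&a_0(t,u)&=f(t,u)+L(t,0,u)+P_0(t)\varphi(t,0,u),\\M&=K_{x_0}(0)+P(0),&a(t,u)&=P(t)\varphi(t,0,u).\end{aligned}$$
Condition (4) now says that $p=P_0+\lambda P$ and $M_0+\lambda M=0$.

Let $\mathcal T$ be the set of triples $\tau=(s,u,z)\in\mathbb R^n\times L^2\times\operatorname{dom}\theta$ for which $a_0(t,u(t))$ and $\varphi(t,0,u(t))$ are integrable. It contains $0$. For $\tau\in\mathcal T$, define
$$E_0(\tau)=M_0s+\int a_0(t,u)+\theta(z),\qquad E(\tau)=Ms+\int a(t,u)-z.$$

If $\psi(t,\cdot)=+\infty$ outside $U(t)$, Theorem 2(b) remains true when the infimum is restricted to the controls occurring in $\mathcal T$. To see this, replace $u(t)$ by $0$ wherever $|a_0(t,u(t))|+|\varphi(t,0,u(t))|>j$, and let $j\to\infty$. Minimizing separately in $s$, $u$ and $z$ therefore gives

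$$\lambda\in\Lambda_r\iff E_0(\tau)+\tfrac r2\|u\|^2+\lambda E(\tau)\ge0\quad\forall\tau\in\mathcal T, \tag{9}$$

$$\lambda\ne0\text{ is abnormal}\iff\lambda E(\tau)\ge0\quad\forall\tau\in\mathcal T. \tag{10}$$

Next, set
$$R(t,x,u)=\Phi(t,x,u)-\Phi(t,0,u)-\Phi_x(t)x,$$
with components $R^L$ and $R^\varphi$. For $|x|\le\delta$ and $u\in U(t)$, hypothesis (H2) yields

$$\begin{aligned}|R(t,x,u)|&\le(\kappa|u|+c|u|^2)|x|+(\kappa^2+c|u|^2)|x|^2,\\|\varphi_x(t,x,u)|&\le C(\kappa^2+|u|^2).\end{aligned} \tag{11}$$

For the three lemmas, fix a sequence $h_i\downarrow0$ and a solution $(y,v)$ of (6). Put $R_*=\Phi_{xx}(t)(y,y)+2\Phi_{xu}(t)(y,v)$ and
$$\rho_0=\ell''(0)(\eta,\eta)+\int(R_*^L+P_0R_*^\varphi),\qquad\rho=K''(0)(\eta,\eta)+\int PR_*^\varphi.$$
Also put $b=PBv$ and $\omega=K'(0)\eta$. Since $(Py)^{\cdot}=b$, we have

$$\omega=My(0)+\int b,\qquad Q_\lambda(y,v)=\rho_0+\lambda\rho+\theta''_{0,\lambda}(\omega)+\int\Gamma_\lambda. \tag{12}$$

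The scaled cost and the scaled constraint violation of the model are
$$V_i(\tau)=\frac2{h_i^2}E_0(\tau)+\rho_0,\qquad Z_i(\tau)=\frac2{h_i^2}E(\tau)+\rho.$$
We measure the distance from $\tau$ to the direction $(y,v)$ by
$$\pi_i(\tau)=\Big|\frac s{h_i}-y(0)\Big|+\int\Pi_i\Big(t,\frac{u(t)}{h_i}\Big)dt,$$
where
$$\Pi_i(t,v')=\kappa(t)|v'-v(t)|+h_i|v'|^2+\Big|\frac{\varphi(t,0,h_iv')}{h_i}-B(t)v(t)\Big|.$$
Note that $\pi_i(\tau)=O(1/h_i)$ for each fixed $\tau\in\mathcal T$.

**Lemma 4.** *Let $\tau_i=(s_i,u_i,z_i)\in\mathcal T$ satisfy $\pi_i(\tau_i)\to0$. For large $i$, the problem $\dot x=\varphi(t,x,u_i)$, $x(0)=s_i$, has a unique solution $x_i$ on $[0,T]$. Moreover $x_i/h_i\to y$ in $W^{1,1}$, and the endpoints $e_i$ of $x_i$ satisfy*
$$\frac2{h_i^2}\big(K(e_i)-z_i\big)=Z_i(\tau_i)+o(1).$$
*If $K(e_i)=z_i$, then also $\dfrac2{h_i^2}\mathcal J(x_i,u_i)=V_i(\tau_i)+o(1)$.*

*Proof.* Write $v_i=u_i/h_i$. The hypothesis gives
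$$\kappa v_i\to\kappa v,\qquad h_i|v_i|^2\to0,\qquad\varphi(t,0,u_i)/h_i\to Bv\qquad\text{in }L^1.$$
By (11), the Lipschitz constants of $\varphi(t,\cdot,u_i(t))$ on the ball $|x|\le\delta$ are bounded in $L^1$. Carathéodory's theorem and Gronwall's inequality give existence, uniqueness, and $\|x_i\|_\infty=O(h_i)$.

Let $R_i=R(t,x_i,u_i)$. By (11),
$$|R_i|/h_i^2\le C\big(\kappa^2+\kappa|v_i|+h_i|v_i|^2\big),$$
and the right side converges in $L^1$. Since $\dot x_i=Ax_i+\varphi(t,0,u_i)+R_i^\varphi$, it follows that $x_i/h_i\to y$ in $W^{1,1}$. Taylor's formula shows that $2R_i/h_i^2\to R_*$ in measure. By Vitali's theorem, the convergence holds in $L^1$.

Integrating the derivatives of $Px_i$ and $P_0x_i$ gives
$$K'(0)e_i=Ms_i+\int\big[a(t,u_i)+PR_i^\varphi\big],$$
$$\ell'(0)e_i+\int\big[L(t,x_i,u_i)+f(t,u_i)\big]=M_0s_i+\int\big[a_0(t,u_i)+R_i^L+P_0R_i^\varphi\big].$$
Both conclusions follow by expanding $K$ and $\ell$ to second order, since $e_i/h_i\to\eta$. $\square$

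Although $\mathcal T$ is not convex, its elements can be mixed. Fix $i$ and triples $\tau^j=(s^j,u^j,z^j)$, $j=0,\dots,k$. Apply Theorem 2(a) to the vector function whose components are
$$a_0(t,u^j),\quad a(t,u^j),\quad|u^j|^2,\quad|u^j/h_i-v|^2,\quad\Pi_i(t,u^j/h_i).$$
Given weights $\alpha_j\ge0$ with sum one, define the *mixture* $(s,u,z)\in\mathcal T$ by
$$s=\sum\alpha_js^j,\qquad z=\sum\alpha_jz^j,\qquad u=u^j\text{ on }S_{\alpha_0+\dots+\alpha_j}\setminus S_{\alpha_0+\dots+\alpha_{j-1}}.$$
At the mixture, $E$ equals the weighted average of its values at the $\tau^j$. Each of $E_0$, $\pi_i$, $\|u\|^2$ and $\|u/h_i-v\|^2$ is at most the corresponding average.

In particular, $E(\mathcal T)$ is convex. If the process is normal, (10) shows that $0$ is an interior point of this set. Thus there are $\tau^0,\dots,\tau^d\in\mathcal T$ with

$$0\in\operatorname{int}\operatorname{co}\{E(\tau^0),\dots,E(\tau^d)\}. \tag{13}$$

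**Lemma 5.** *Let $\tau^0,\dots,\tau^d\in\mathcal T$ satisfy* (13), *and let $\epsilon>0$. Suppose that $\tau_i=(s_i,u_i,z_i)\in\mathcal T$, $\pi_i(\tau_i)\to0$ and $Z_i(\tau_i)\to0$. Then there are pairs $(\hat x_i,\hat u_i)\to0$ in $X$, with $\hat x_i/h_i\to y$ in $W^{1,1}$, such that*
$$\limsup\|\hat u_i/h_i-v\|^2\le\limsup\|u_i/h_i-v\|^2+\epsilon\max_j\|u^j\|^2$$
*and, for every $r\ge0$,*
$$\begin{aligned}\limsup\Big[\frac2{h_i^2}\mathcal J(\hat x_i,\hat u_i)+r\|\hat u_i/h_i-v\|^2\Big]\le{}&\limsup\big[V_i(\tau_i)+r\|u_i/h_i-v\|^2\big]\\&+\epsilon\max_j\big[2E_0(\tau^j)+r\|u^j\|^2\big].\end{aligned}$$

*Proof.* For $\beta$ in the unit simplex of $\mathbb R^{d+1}$, let $\tau_i(\beta)=(s_i(\beta),u_i(\beta),z_i(\beta))$ be the mixture that gives weight $1-\epsilon h_i^2$ to $\tau_i$ and weight $\epsilon h_i^2\beta_j$ to $\tau^j$. Uniformly in $\beta$,
$$\pi_i(\tau_i(\beta))\le\pi_i(\tau_i)+O(h_i),\qquad Z_i(\tau_i(\beta))=2\epsilon\sum_j\beta_jE(\tau^j)+o(1).$$

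Lemma 4 applies along every sequence of parameters $\beta$, so its conclusions are uniform in $\beta$. For large $i$ we therefore obtain trajectories $x_i(\beta)$ with values in $\{|x|<\delta\}$, whose endpoints satisfy

$$\frac2{h_i^2}\big[K(e_i(\beta))-z_i(\beta)\big]=2\epsilon\sum_j\beta_jE(\tau^j)+o(1) \tag{14}$$

uniformly in $\beta$.

For fixed $i$, the left side of (14) is continuous in $\beta$. Indeed, $u_i(\beta)$ and $u_i(\beta')$ differ on a set of measure $O(|\beta-\beta'|)$. For $|x|\le\delta$, one integrable function bounds $\varphi$ and $\varphi_x$ along all these controls. Continuity then follows from Gronwall's inequality.

By (13), the map $\beta\mapsto\sum\beta_jE(\tau^j)$ is an affine homeomorphism of the simplex onto a neighborhood of $0$. Brouwer's theorem gives, for large $i$, a parameter $\beta_i$ at which the left side of (14) vanishes.

Put $(\hat x_i,\hat u_i)=(x_i(\beta_i),u_i(\beta_i))$. Then $\hat x_i/h_i\to y$, and $\|\hat u_i\|^2\le h_i\pi_i(\tau_i(\beta_i))\to0$. Lemma 4 and the mixing inequalities give
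$$\frac2{h_i^2}\mathcal J(\hat x_i,\hat u_i)\le(1-\epsilon h_i^2)V_i(\tau_i)+2\epsilon\sum_j\beta_{ij}E_0(\tau^j)+o(1),$$
$$\|\hat u_i/h_i-v\|^2\le(1-\epsilon h_i^2)\|u_i/h_i-v\|^2+\epsilon\sum_j\beta_{ij}\|u^j-h_iv\|^2.$$
Both assertions follow. $\square$

The next lemma is where tilt regularity enters.

**Lemma 6.** *Assume the tilt regularity hypotheses of Theorem 3. For $r\ge0$ and $N>0$, put*
$$W_i(\tau)=V_i(\tau)+r\|u/h_i-v\|^2+N\pi_i(\tau),\qquad\mu_i=\inf_{\tau\in\mathcal T}\big\{W_i(\tau)+N|Z_i(\tau)|\big\}.$$
*Then $\limsup\mu_i\le\sup_{\lambda\in\Lambda_r}Q_\lambda(y,v)$.*

*Proof.* Taking $\tau=0$ shows that $\mu_i$ is bounded above. We may pass to a subsequence and assume that $\mu_i$ converges to its upper limit $\mu$, and that $\mu>-\infty$.

*Step 1: the multiplier.* By mixing, the set
$$\{(Z_i(\tau),\gamma):\tau\in\mathcal T,\ \gamma\ge W_i(\tau)\}$$
is convex. It is disjoint from the open convex set $\{(Z,\gamma):\gamma+N|Z|<\mu_i\}$. Separation gives $\lambda_i$ with $|\lambda_i|\le N$ and

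$$W_i(\tau)+\lambda_iZ_i(\tau)\ge\mu_i\qquad\forall\tau\in\mathcal T. \tag{15}$$

Along a further subsequence, $\lambda_i\to\lambda$. Fix $\tau$, multiply (15) by $h_i^2/2$, and let $i\to\infty$. Since $h_i^2\pi_i(\tau)\to0$, the result is the inequality in (9). Thus $\lambda\in\Lambda_r$. It remains to prove $\mu\le Q_\lambda(y,v)$, and we may assume that $Q_\lambda(y,v)$ is finite.

*Step 2: separation of variables.* Let $\zeta_i$ be the projection of $2(\lambda_i-\lambda)/h_i$ onto the orthogonal complement of the subspace $\{\zeta:\zeta b=0\text{ a.e.}\}$. Then $\zeta_ib=2(\lambda_i-\lambda)b/h_i$ almost everywhere.

In (15), take $s=h_iy(0)$. Because $M_0+\lambda M=0$, (12) gives
$$\frac2{h_i^2}(M_0+\lambda_iM)s=\frac2{h_i}(\lambda_i-\lambda)\omega-\int\zeta_ib.$$
Minimizing over $z$ and $u$ now yields

$$\mu_i\le\rho_0+\lambda_i\rho+D_i^0+\int D_i(t)\,dt, \tag{16}$$

where
$$D_i^0=\inf_{z'}\Big\{\theta_{0,\lambda,h_i}(z')-\frac2{h_i}(\lambda_i-\lambda)(z'-\omega)\Big\},$$
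$$D_i(t)=\inf_{v'}\Big\{\frac2{h_i^2}(a_0+\lambda_ia)(t,h_iv')+r|v'-v(t)|^2+N\Pi_i(t,v')\Big\}-\zeta_ib(t).$$
Tilt regularity of $\theta$ gives $\limsup D_i^0\le\theta''_{0,\lambda}(\omega)<\infty$. The choice $v'=0$ gives

$$D_i\le\Pi-\zeta_ib,\qquad\text{where }\Pi=r|v|^2+N(\kappa|v|+|Bv|)\in L^1. \tag{17}$$

*Step 3: pointwise estimates.* Fix $t$ outside a null set, and omit it from the notation. Put
$$H_i(u)=L(t,0,u)+(P_0+\lambda_iP)\varphi(t,0,u),\qquad\xi_i=-H_i'(0).$$
Then $\xi_i\to\xi:=-H_u(t)$, and $\zeta_ib=-2(\xi_i-\xi)v/h_i$. Define
$$\Theta_i(v')=\frac2{h_i^2}\big[H_i(h_iv')+h_i\xi_iv'\big]+r|v'-v|^2+N\Pi_i(t,v').$$
For $\alpha\in\{1,2\}$, rearranging the definition of $D_i$ gives

$$D_i+(1-\alpha)\zeta_ib=\inf_{v'}\Big\{f_{t,0,\xi,h_i}(v')-\frac2{h_i}(\xi_i-\xi)(v'-\alpha v)+\Theta_i(v')\Big\}. \tag{18}$$

The first and second derivatives of $\Phi(t,0,\cdot)$ are bounded on the unit ball. Hence there is $C=C(t)$ such that, for large $i$, all $|v'|\le1/h_i$ and all $\sigma>0$,
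$$\begin{aligned}\Theta_i(v')-\Theta_i(\alpha v)&\le C|v'-\alpha v|+C|v'-\alpha v|^2\\&\le\sigma+\Big(C+\frac{C^2}{4\sigma}\Big)|v'-\alpha v|^2.\end{aligned}$$
Apply (3) at the vector $\alpha v$, and let $\sigma\downarrow0$. The upper limit of (18) is at most $\alpha^2f''_{t,0,\xi}(v)+\limsup\Theta_i(\alpha v)$.

Now $\Theta_i(v)\to H_{uu}(t)(v,v)$, and $\Theta_i(2v)$ is bounded. Also $f''_{t,0,\xi}(v)$ is finite almost everywhere, because $Q_\lambda(y,v)<\infty$. Consequently

$$\limsup D_i\le\Gamma_\lambda,\qquad\limsup\,(D_i-\zeta_ib)<\infty\qquad\text{a.e.} \tag{19}$$

*Step 4: passage to the limit.* We claim that $\zeta_i$ is bounded. Otherwise, along a subsequence, $|\zeta_i|\to\infty$ and $\zeta_i/|\zeta_i|\to\zeta$. By the choice of $\zeta_i$, the function $\zeta b$ is not almost everywhere zero. From (17) and the second part of (19),
$$\limsup\frac{D_i}{|\zeta_i|}\le\min\{-\zeta b,\zeta b\}=-|\zeta b|\quad\text{a.e.}$$
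For large $i$ we also have $D_i/|\zeta_i|\le\Pi+|b|$. Fatou's lemma then gives $\int D_i\to-\infty$, contradicting (16) and $\mu>-\infty$.

Thus $\zeta_i$ is bounded, and (17) supplies a fixed integrable majorant for the $D_i$. Fatou's lemma and (19) give $\limsup\int D_i\le\int\Gamma_\lambda$. By (16) and (12), $\mu\le Q_\lambda(y,v)$. $\square$

*Proof of Theorem 3.* The implication (i)⇒(ii) was observed in Section 2.

Assume (ii), with constant $r$ in the proximal inequality, and suppose that $\Lambda_r=\emptyset$. The set
$$\{(E(\tau),\gamma):\tau\in\mathcal T,\ \gamma\ge2E_0(\tau)+r\|u\|^2\}$$
is convex and contains the origin. By (9) and (10), a supporting hyperplane at the origin would produce either an element of $\Lambda_r$ or an abnormal multiplier. So the origin is an interior point. We can therefore satisfy (13) with triples for which $2E_0(\tau^j)+r\|u^j\|^2<0$.

Apply Lemma 5 with $(y,v)=0$, $\tau_i=0$ and $\epsilon=1$. It gives $(\hat x_i,\hat u_i)\to0$ with $\hat x_i/h_i\to0$ and
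$$\limsup h_i^{-2}\big[2\mathcal J(\hat x_i,\hat u_i)+r\|\hat u_i\|^2\big]<0.$$
This contradicts the proximal inequality. Hence $\Lambda_r\ne\emptyset$, and (iii) holds.

Now assume (iii). We prove the two inequalities that make up (8).

*Lower bound.* Let $h_i\downarrow0$ and $(y_i,v_i)\to(y,v)$ in $X$. Put $(x_i,u_i)=h_i(y_i,v_i)$. It suffices to consider sequences with $\mathcal J(x_i,u_i)<\infty$.

By (11), $R(t,x_i,u_i)$ is $O(h_i^2)$ in $L^1$. The dynamics then show that $\varphi(t,0,u_i)/h_i\to\dot y-Ay$ in $L^1$. The same sequence tends to $Bv$ in measure, so (6) holds.

Let $\lambda\in\Lambda_r$. The positive part of $a_0(t,u_i)$ is integrable because $\mathcal J(x_i,u_i)<\infty$, and its negative part is integrable by (5). Thus $\tau_i=(x_i(0),u_i,K(e_i))$ belongs to $\mathcal T$, and $\pi_i(\tau_i)\to0$. Lemma 4 gives $Z_i(\tau_i)\to0$ and
$$\begin{aligned}\frac2{h_i^2}\mathcal J(x_i,u_i)&=V_i(\tau_i)+\lambda Z_i(\tau_i)+o(1)\\&=\rho_0+\lambda\rho+\theta_{0,\lambda,h_i}\Big(\frac{K(e_i)}{h_i}\Big)+\int\frac2{h_i^2}(a_0+\lambda a)(t,h_iv_i)+o(1).\end{aligned}$$
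Here $K(e_i)/h_i\to\omega$. The integrand is at least $-r|v_i|^2$, and this minorant converges in $L^1$. Pass to a subsequence that realizes the lower limit and along which $v_i\to v$ almost everywhere. Fatou's lemma shows that the lower limit is at least $Q_\lambda(y,v)$.

*Upper bound.* Fix $h_i\downarrow0$ and a solution $(y,v)$ of (6) for which $S=\sup_{\lambda\in\Lambda}Q_\lambda(y,v)$ is finite. Apply Lemma 6 with $r=N=1,2,\dots$. A diagonal argument gives $N_i\to\infty$ and $\tau_i\in\mathcal T$ such that

$$\limsup\Big\{V_i(\tau_i)+N_i\big[\|u_i/h_i-v\|^2+\pi_i(\tau_i)+|Z_i(\tau_i)|\big]\Big\}\le S. \tag{20}$$

Choose $r_*$ and $\lambda_*\in\Lambda_{r_*}$. By (9),

$$V_i(\tau)\ge\rho_0+\lambda_*\rho-|\lambda_*|\,|Z_i(\tau)|-r_*\|u/h_i\|^2\qquad\forall\tau\in\mathcal T. \tag{21}$$

Since $\|u/h_i\|^2\le2\|u/h_i-v\|^2+2\|v\|^2$, the expression in square brackets in (20) must tend to zero. Also $\limsup V_i(\tau_i)\le S$.

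Fix triples satisfying (13). For every $\epsilon>0$, Lemma 5 gives pairs with $\hat x_i/h_i\to y$ and
$$\limsup\|\hat u_i/h_i-v\|^2\le C\epsilon,\qquad\limsup\frac2{h_i^2}\mathcal J(\hat x_i,\hat u_i)\le S+C\epsilon,$$
where $C$ is independent of $\epsilon$. A second diagonal argument produces a recovery sequence.

This proves (8). Since $Q_\lambda(0,0)=0$, it also proves (i). Finally, if $d=0$, then $\xi_i=\xi$ in Lemma 6, and the required case of (3) follows from twice epi-differentiability. $\square$

Theorem 3 has the following consequence for functionals on $L^2$ alone.

**Corollary 7.** *Let $f$ and $\theta$ be as in* (H1). *Let $F:[0,T]\times\mathbb R^m\to\mathbb R^d$ be measurable in $t$ and $C^2$ in $u$. Suppose that $F(t,\bar u(t))$ is integrable, with integral $\bar z$, and that for some $\kappa\in L^2$ and $c\ge0$,*
$$|F(t,u)-F(t,\bar u(t))|\le\kappa(t)|u-\bar u(t)|+c|u-\bar u(t)|^2\qquad\forall u.$$
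*Suppose that*
$$\mathcal I_\theta(u)=\int f(t,u(t))\,dt+\theta\Big(\int F(t,u(t))\,dt\Big)$$
*is finite at $\bar u\in L^2$, that $\theta$ is tilt regular at $\bar z$, and that $f(t,\cdot)$ is tilt regular at $\bar u(t)$ almost everywhere. Assume that there is no nonzero $\lambda\in N_{\operatorname{dom}\theta}(\bar z)$ for which $\bar u(t)$ minimizes $\lambda F(t,\cdot)$ over $U(t)$ almost everywhere.*

*For $w\in L^2$, let $\Lambda(w)$ be the set of $\lambda\in\partial\theta(\bar z)$ such that, for some $r\ge0$, almost all $t$ and all $u$,*

$$(f+\lambda F)(t,u)\ge(f+\lambda F)(t,\bar u(t))+w(t)(u-\bar u(t))-\tfrac r2|u-\bar u(t)|^2. \tag{22}$$

*Then $\mathcal I_\theta$ is twice epi-differentiable at $\bar u$ relative to $w$ if and only if $\Lambda(w)\ne\emptyset$. In that case*
$$(\mathcal I_\theta)''_{\bar u,w}(v)=\sup_{\lambda\in\Lambda(w)}\Big\{\theta''_{\bar z,\lambda}\Big(\int F_u(t)v\Big)+\int(f+\lambda F)''_{t,\bar u(t),w(t)}(v(t))\,dt\Big\}.$$

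*Proof.* Take $\varphi=F$, $L=-w(t)u$, $\ell=0$ and $K=x(T)-x(0)$, so that $p\equiv\lambda$. If $v_i\to v$ in $L^2$ and $h_i\downarrow0$, Vitali's theorem gives
$$\big[F(t,\bar u+h_iv_i)-F(t,\bar u)\big]/h_i\to F_u(t)v\quad\text{in }L^1.$$
Hence the epi-limits in $L^2$ agree with those in $X$, and Theorem 3 applies. $\square$

**Comparison to other work.** For $d=0$, Corollary 7 says that $\mathcal I$ is twice epi-differentiable exactly when (22) holds with $F=0$, and that (1) is then valid. This contains [13, Theorem 5]. The proof given there derives from its convexity and growth hypotheses the bound
$$f_{t,\bar u(t),w(t),h}(v)\ge\phi(t)-c|v|^2\qquad\forall h>0,\ v\in\mathbb R^m.$$
Replacing $(h,v)$ by $(h/\sigma,\sigma v)$ and letting $\sigma\to\infty$ gives (22). The sufficiency part of this uncoupled case is essentially Levy's result [12]. Our contribution lies in the coupled case.

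Do [6] and Moussaoui and Seeger [16] treat convex integral functionals, and Noll [17] compares several modes of second-order convergence. Giner [9] estimates lower epi-limits of integral functionals and characterizes their first-order subdifferentiability. These results do not yield the epi-derivative under endpoint constraints.

The chain rules of Rockafellar [19], Cominetti [5], and Mohammadi and Sarabi [15] require a twice differentiable inner map and a qualification of Robinson or metric subregularity type. Their formulas involve all Lagrange multipliers. Here the endpoint map need not even be defined on an $L^2$ neighborhood of $\bar u$. Example 1 below shows that the maximum over all Lagrange multipliers can give the wrong value.

Restricting second-order conditions to multipliers that satisfy the minimum principle is an established idea in optimal control. See Milyutin and Osmolovskii [14], Bonnans, Dupuis and Pfeiffer [3], Frankowska and Osmolovskii [7], and Ioffe [11]. Those works give optimality conditions, in some cases with state constraints, rather than epi-limits. We are not aware of an earlier version of (8).

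Three of our tools are borrowed. Duality through Lyapunov's theorem goes back to Aumann and Perles [2]. Its combination with Brouwer's theorem is Halkin's method [10]. The use of quadratic envelopes and Fatou's lemma follows [13].

## 4. THE ROLE OF THE HYPOTHESES

We first show that tilt regularity is exactly the pointwise property that (8) requires.

**Theorem 8.** *Let $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $0$. Suppose it is twice epi-differentiable at $0$ relative to each proximal subgradient. Then the following are equivalent:*

(i) *$g$ is tilt regular at $0$;*

(ii) *the conclusions of Theorem 3 hold whenever $f(t,\cdot)=g$, $\bar u=0$, and the remaining hypotheses of that theorem are satisfied.*

*If* (i) *fails, there is a counterexample with linear dynamics, linear $K$ and finite-valued $\theta$.*

*Proof.* Theorem 3 gives (i)⇒(ii). For the converse, assume $g(0)=0$, and suppose that (3) fails for some $\xi$, $v$, $r$, $h_i$ and $\xi_i$. Then $\gamma=g''_{0,\xi}(v)$ is finite. Pass to a subsequence along which the infima in (3) exceed $\gamma$ by a fixed positive amount and $(\xi_i-\xi)v$ does not change sign.

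Since $g$ is bounded below on compact sets, there is a smooth $\chi\ge0$, vanishing near $0$, such that $\tilde g=g+\chi$ satisfies $\tilde g(u)-\xi u\ge|u|$ for $|u|\ge1$. Put
$$I_i=\inf_{v'\in\mathbb R^m}\Big\{\tilde g_{0,\xi,h_i}(v')-\frac2{h_i}(\xi_i-\xi)(v'-v)+r|v'-v|^2\Big\}.$$
On the region $|v'|>1/h_i$, the expression in braces tends uniformly to $+\infty$. Elsewhere we can use $\tilde g\ge g$. Hence $\liminf I_i>\gamma$.

Define
$$\theta(z)=|z|^{3/2}+\sup_i\big(|\xi_i-\xi|\,|z|-h_i^3\big)^+,\qquad z\in\mathbb R^m.$$
This function is finite and convex. Because $\xi_i\to\xi$, it is $o(|z|)$ at the origin, so $\partial\theta(0)=\{0\}$. Also $\theta''_{0,0}=\Psi_{\{0\}}$, so $\theta$ is tilt regular by Proposition 1(a).

Take $T=1$, a state $(x^1,x^2)\in\mathbb R^m\times\mathbb R$, and
$$\dot x^1=u,\quad\dot x^2=0,\quad L=\chi(u)-\xi u,\quad\ell=0,\quad K=x^1(1)-x^1(0)-x^2(0)v.$$
Hypotheses (H1) and (H2) hold. The zero process is normal, since $\theta$ is finite. Also $\Lambda=\{0\}$, since $\xi$ is a proximal subgradient and $\tilde g(u)-\xi u$ is bounded below.

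Suppose (ii) holds. Let $\alpha=1\pm\sigma$, with $0<\sigma<1$ and the sign chosen so that $(\alpha-1)(\xi_i-\xi)v\ge0$. Consider the direction with control $\alpha v$ and state $(\alpha tv,\alpha)$. The right side of (8) is $\alpha^2\gamma$. So there are $v_i\to\alpha v$ in $L^2$ and $s_i\to\alpha$ such that, with $z_i=h_i(\int v_i-s_iv)$,
$$\limsup\Big\{\int\tilde g_{0,\xi,h_i}(v_i)+\frac2{h_i^2}\theta(z_i)\Big\}\le\alpha^2\gamma.$$

Use $v'=v_i(t)$ in the definition of $I_i$, and integrate over $t$. This gives
$$I_i\le\int\tilde g_{0,\xi,h_i}(v_i)-\frac2{h_i^2}(\xi_i-\xi)z_i-\frac2{h_i}(s_i-1)(\xi_i-\xi)v+r\|v_i-v\|^2.$$
The second term is at most $2\theta(z_i)/h_i^2+2h_i$. The third is nonpositive for large $i$. Therefore $\limsup I_i\le\alpha^2\gamma+r\sigma^2|v|^2$. Letting $\sigma\downarrow0$ gives a contradiction. $\square$

Convexity does not guarantee tilt regularity. Let $g$ be the indicator of $\{u\in\mathbb R^2:u_2\ge|u_1|^{3/2}\}$. It is twice epi-differentiable at the origin: $g''_{0,0}$ is the indicator of $\{v_2\ge0\}$, and $g''_{0,\xi}=\Psi_{\{0\}}$ for every nonzero normal $\xi$.

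Now take $\xi=0$, $v=(1,0)$ and $\xi_i=(0,-h_i^{1/4})$. The expression in (3) is at least
$$2h_i^{-1/4}|v_1'|^{3/2}+r|v_1'-1|^2,$$
whose infimum tends to $r>0$. Thus (3) fails. Formula (1) holds for this integrand, but (8) can fail.

For systems that are affine in the state, normality is also needed if the formula is to survive perturbations of fourth order.

**Proposition 9.** *Assume* (H1), (H2), $\Lambda\neq\emptyset$, *and the tilt regularity hypotheses of Theorem 3. Let $K$ be affine and $\varphi=A(t)x+\varphi^0(t,u)$. Suppose that $\lambda^\circ$ is an abnormal multiplier. Adjoin a scalar state $x^0$ with $\dot x^0=0$ and $\bar x^0=0$, and add $x^0(0)^4(\lambda^\circ)^T$ to $K$. Then* (8) *fails for the resulting functional.*

*Proof.* The modification changes neither $\Lambda$ nor the second variations. So (8) gives the value $0$ in the direction with $y^0\equiv1$ and all other components zero.

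Let $q$ be the arc associated with $\lambda^\circ$. Since $\lambda^\circ$ is normal to $\operatorname{dom}\theta$, every process of cost less than $+\infty$ satisfies
$$0\ge\int q\big[\varphi^0(t,u)-\varphi^0(t,\bar u)\big]+|\lambda^\circ|^2x^0(0)^4.$$
The integrand is nonnegative, so $x^0=0$. The true value in the chosen direction is therefore $+\infty$. $\square$

In both examples below, $T=n=m=d=1$, $\ell=0$, $K=x(1)-x(0)$, and the reference process is zero.

**Example 1.** Let
$$f=0,\qquad L=u^4,\qquad\varphi=u^2+u^3-u^4,\qquad\theta(z)=2\max\{z,0\}.$$
Every $\lambda\in[0,2]$ satisfies the adjoint equation and $H_u(t)=0$. But $H=\lambda u^2+\lambda u^3+(1-\lambda)u^4$, so $\Lambda=[0,1)$. For solutions of (6) we have $Q_\lambda=2\lambda\|v\|^2$. The second epi-derivative is $2\|v\|^2$, and for $v\ne0$ the supremum in (8) is not attained. The maximum over all Lagrange multipliers is $4\|v\|^2$.

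**Example 2.** Let $\nu>2$, and take
$$f=\Psi_{[-1,1]},\qquad L=0,\qquad\varphi=u|u|^{\nu-1},\qquad\theta=\Psi_{\{0\}}.$$
The linearized endpoint constraint reads $0=0$, so Robinson's qualification fails. Nevertheless the process is normal, $\Lambda=\mathbb R$, and $Q_\lambda\equiv0$. By Theorem 3, every $v\in L^2$ is tangent to the set of feasible controls. In the norm of $L^\nu$, by contrast, every tangent direction satisfies $\int v|v|^{\nu-1}=0$. Thus Theorem 3 becomes false if $L^2$ is replaced by $L^\nu$ for any finite $\nu>2$.

## 5. AN OPTIMAL CONTROL PROBLEM

Consider the problem

$$\text{(P)}\qquad\begin{aligned}&\text{minimize}&&\ell(e)+\theta(K(e))+\int_0^T\big[L(t,x,u)+f(t,u)\big]\,dt\\&\text{subject to}&&\dot x=\varphi(t,x,u)\ \text{a.e.},\qquad e=(x(0),x(T)).\end{aligned}$$

It includes the implicit constraints $u(t)\in U(t)$ and $K(e)\in\operatorname{dom}\theta$. For instance, taking $\theta$ to be the indicator of a polyhedron gives finitely many equality and inequality constraints on both endpoints.

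At a local minimizer, Theorem 3 shows that $\sup_{\lambda\in\Lambda}Q_\lambda\ge0$. The same lemmas give a stronger conclusion, involving only Pontryagin multipliers.

**Theorem 10.** *Let $(\bar x,\bar u)$ be a local minimizer of* (P) *in $X$ at which the hypotheses of Theorem 3, including normality, hold. Then $\Lambda_0\ne\emptyset$, and every solution $(y,v)\in X$ of* (6) *satisfies*
$$\sup_{\lambda\in\Lambda_0}Q_\lambda(y,v)\ge0.$$

*Proof.* We use the normalization of Section 3. The proximal inequality holds with $r=0$, so the proof of (ii)⇒(iii) in Theorem 3 gives $\Lambda_0\ne\emptyset$.

Let $S_0$ be the supremum in the statement, and suppose it is finite. Fix $h_i\downarrow0$. Lemma 6 with $r=0$ and a diagonal argument give $N_i\to\infty$ and $\tau_i\in\mathcal T$ with
$$\limsup\Big\{V_i(\tau_i)+N_i\big[\pi_i(\tau_i)+|Z_i(\tau_i)|\big]\Big\}\le S_0.$$
Inequality (21) is available with $r_*=0$. It shows that $\pi_i(\tau_i)\to0$ and $Z_i(\tau_i)\to0$.

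Fix triples satisfying (13). For each $\epsilon>0$, Lemma 5 with $r=0$ produces pairs $(\hat x_i,\hat u_i)\to0$ in $X$. By local minimality,
$$0\le\limsup\frac2{h_i^2}\mathcal J(\hat x_i,\hat u_i)\le S_0+2\epsilon\max_jE_0(\tau^j).$$
Letting $\epsilon\downarrow0$ completes the proof. $\square$

*Remark.* If $K=x(0)-x_0$ and $\theta=\Psi_{\{0\}}$, the right endpoint is free. Normality is then automatic and the multiplier is unique. For linear dynamics with $A\in L^1$ and $B\in L^2$, and with $f=\Psi_{U(t)}$, Theorem 10 gives the second-order condition of [13, Theorem 8] without the assumption that $U(t)$ is convex.
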